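\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LOT}{\mathrm{LOT}}
\newcommand{\wid}{\mathrm{wid}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Pricing Schemes for Time-Sensitive Buyers with Many Tasks:\\
A $(1/e-\epsilon)$-Approximation and Matching Unique Games Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queue, watch an advertisement, or fill in a form? A seller can ask for a buyer's time in many ways, and buyers disagree about which is worst. We study a seller of identical items in unlimited supply who posts a deterministic menu. Each option consists of a price and an amount of time, with no cap, on each of $d$ tasks. A buyer has a private value and a private linear cost for each task, and these may be arbitrarily correlated. For every explicitly given finite type distribution, we compute a menu with a $1/e-\epsilon$ fraction of the optimal deterministic revenue, in time polynomial in the input size and $1/\epsilon$, for any $d$. Under the Unique Games Conjecture, a proof of which was recently announced, a fraction $1/e+\epsilon$ is NP-hard to obtain, already for a constant $d=d(\epsilon)$. The algorithm rests on a new link between deterministic menus and lotteries. Lotteries can earn unboundedly more, even with one task. But their optimal revenue, averaged over lower values on a logarithmic scale, always lies between $1/e$ and $1$ times the deterministic optimum.
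\end{abstract}

\section{Introduction}
A shopper who wants a discount usually has more than one way to earn it. During a sales festival she may wait for a flash sale, watch a live stream, play a game or recruit her friends. In a mobile application she may sit through advertisements or complete a survey. An hour is not equally painful on all these tasks, and people rank them differently. A seller who combines the tasks well can tell apart buyers whom no single task would separate.

Liu, Shan and Wang~\cite{LSW} began the computational study of this kind of pricing. Their buyer has a value $v$ and a cost per unit time (CPUT) $\theta$, and she pays $p(t)$ after spending time $t$. They describe a scheme by a concave curve that separates buyers from non-buyers, and they propose a dynamic program that scans this curve from left to right. They also show that with $n$ types a fixed price can lose a factor arbitrarily close to $n$. As they point out, their model is a special case of that of Yang~\cite{Yang}, where the costly action may have many dimensions.

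In this paper, we ask how much revenue can be obtained efficiently in the multidimensional problem with linear costs. There are $d$ tasks, $\theta$ and $t$ are nonnegative vectors, and the buyer's total cost is $p+\theta\cdot t$. The curve becomes a surface, which has no order in which to be scanned. The seller has to decide which types to serve, and this decision is not convex. For item pricing with correlated values, the same difficulty leads to polynomial inapproximability~\cite{CLN}. We find that here the answer is a constant, and we determine it.

\begin{itemize}
\item We characterize the optimal deterministic revenue up to a factor $e$, for every $d$ and every type distribution (Theorem~\ref{thm:char}). The benchmark is the revenue of lotteries when a buyer of value $v$ is spread over the values $w\le v$ with weight $\mathrm{d}w/w$.

\item For an explicitly given finite distribution, we find a scheme with a $1/e-\epsilon$ fraction of the optimal deterministic revenue (Theorem~\ref{thm:alg}). The running time is polynomial in $1/\epsilon$ and the input size, including $d$. The algorithm solves one linear program to rank the $n$ types, and $n$ more to price the prefixes of the ranking.

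\item We show that $1/e$ is best possible under the Unique Games Conjecture, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). To rule out $1/e+\epsilon$, it is enough to have a number of tasks and a number of distinct values that depend only on $\epsilon$. A proof of the conjecture has been announced~\cite{OpenAI}, and with it this is an NP-hardness result with no further hypothesis.

\item We show that some smoothing is needed. With one task and $n$ types, lotteries can earn $\Omega(n^{1/3})$ times the deterministic optimum (Theorem~\ref{thm:gap}). If the value alone is multiplied by independent noise that is uniform on $[1-\sigma,1]$, the ratio is at most $1/(\sigma(1-\sigma))$ for every $d$ (Theorem~\ref{thm:noise}).
\end{itemize}

\subsection{Related Works}
The closest works are~\cite{LSW} and~\cite{Yang}. Yang shows that costly actions are useless when buyers with higher values have stochastically lower costs. Yang and Dworczak~\cite{YD} consider money together with any number of tasks, and restrict the seller to menus that a buyer can search greedily. Under that restriction a fixed price maximizes profit. We restrict neither the correlation nor the shape of the menu. We know of no earlier constant-factor approximation, even for $d=2$, and of no earlier constant-factor hardness. Our proofs do not use the results of these three papers.

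\paragraph{Algorithmic Pricing.}
Pricing $m$ items for a unit-demand buyer with correlated values is hard to approximate within $m^{1/2-\epsilon}$ under the Exponential Time Hypothesis~\cite{CLN}. Chawla, Rezvan, Teng and Tzamos~\cite{CRTT} give an approximation scheme when the items are ordered and the order has bounded width. This covers a single task with finitely many durations and increasing costs. The options in our problem form an order of unbounded width as soon as $d\ge2$. Among pricing problems with a known constant threshold is graph pricing, where it is $1/4$ under the Unique Games Conjecture~\cite{Lee}.

Our algorithm borrows three devices. Prices are scaled log-uniformly by Chawla, Teng and Tzamos~\cite{CTT}, where the loss is logarithmic in the range of the scaling. Syrgkanis and Gehrke~\cite{SG} solve a linear program for each prefix of a ranking of the buyers, and obtain a logarithmic ratio. The small discount that repairs approximate incentive constraints is usually attributed to Nisan; see~\cite{BBHM}. The new ingredient is the rounding in Lemma~\ref{lem:round}.

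\paragraph{Lotteries and Deterministic Menus.}
With one item and no task, a lottery menu is a mixture of fixed prices~\cite{Myerson}. With several correlated items, lotteries can be unboundedly better, as shown by Briest, Chawla, Kleinberg and Weinberg~\cite{BCKW} and by Hart and Nisan~\cite{HN}. Theorem~\ref{thm:gap} adapts their construction, and Lemma~\ref{lem:rounds} also uses their geometrically growing values. Psomas, Schvartzman and Weinberg~\cite{PSW} study whether such gaps survive noise in multi-item auctions.

\paragraph{Hardness of Approximation.}
We reduce from Unique Games~\cite{Khot} and decode labels from influential coordinates of monotone functions on biased cubes, following Dinur and Safra~\cite{DS} and Khot and Regev~\cite{KR}. The degree reduction is that of Moshkovitz and Raz~\cite{MR}. Our way of keeping $d$ constant is inspired by the fact that posets of bounded degree have bounded dimension~\cite{FK}. The test that produces the constant $1/e$ and its martingale analysis are new.

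\section{Preliminaries}
A seller has an unlimited supply of identical items and $d$ divisible tasks. A buyer wants one item. Her type is $Q=(\theta,v)$, where $\theta\in\R_{\ge0}^d$ lists her CPUTs and $v>0$ is her value. Types are drawn from a distribution $F$. In computational statements, $F$ is a list of $n$ rational types $Q_i=(\theta_i,v_i)$ with rational probabilities $f_i$.

A \emph{pricing scheme} $M$ is a finite set of options $(p,t)\in\R_{\ge0}\times\R^d_{\ge0}$. Its \emph{separation function} is
\[
\ell_M(\theta)=\min_{(p,t)\in M}\{p+\theta\cdot t\}.
\]
The buyer purchases if and only if $\ell_M(\theta)\le v$. She then takes an option that attains the minimum, breaking ties towards the highest price. We write $P_M(\theta,v)$ for her payment, which is $0$ if she leaves. The seller's problem is
\[
\OPT(F)=\sup_M\ \E_{(\theta,v)\sim F}\,[P_M(\theta,v)].
\]
For $d=1$ this is the problem of~\cite{LSW}. When $F$ has finite support, nothing is lost by requiring finitely many options and nonnegative prices: deleting the options that nobody takes, and those with negative prices, lowers no payment.

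A \emph{lottery scheme} $L$ is a finite set of options $(x,p,t)\in[0,1]\times\R_{\ge0}\times\R_{\ge0}^d$ that contains $(0,0,0)$. Here $x$ is the probability of receiving the item. The buyer obtains the utility
\[
U_L(\theta,v)=\max_{(x,p,t)\in L}\{vx-p-\theta\cdot t\},
\]
again breaking ties towards the highest price, and pays $P_L(\theta,v)$. We let $\LOT(F)=\sup_L\E[P_L(\theta,v)]$. Lotteries serve only as a tool, and every scheme that we output is deterministic.

\section{Characterizations of the Optimal Revenue}
The quantity that guides our rounding is the buyer's utility as a share of her value,
\[
g_L(\theta,v)=U_L(\theta,v)/v\in[0,1].
\]
Each level set of $g_L$ turns out to be the separation surface of a deterministic scheme. For $u\in[0,1]$, define
\[
M_u=\left\{\Big(\frac{p}{x-u},\frac{t}{x-u}\Big)\ \Big|\ (x,p,t)\in L,\ x>u\right\}.
\]
The first lemma bounds what a buyer pays when the level $u$ is uniformly random.

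\begin{lemma}\label{lem:round}
Fix a lottery scheme $L$ and a type $(\theta,v)$. The type purchases from $M_u$ whenever $u<g_L(\theta,v)$, and
\[
\int_0^{g_L(\theta,v)}P_{M_u}(\theta,v)\,\mathrm{d}u\ \ge\ \int_0^vP_L(\theta,w)\,\frac{\mathrm{d}w}{w}.
\]
\end{lemma}

\begin{proof}
For an option $o=(x_o,p_o,t_o)$ let $c_o=p_o+\theta\cdot t_o$. The function
\[
g(w)=g_L(\theta,w)=\max_{o\in L}\{x_o-c_o/w\}
\]
is continuous and non-decreasing. If $u<g(v)$, some option has $x_o-u>c_o/v\ge0$. Its image in $M_u$ costs $c_o/(x_o-u)<v$, which proves the first claim.

Apart from finitely many points, $(0,v]$ is a union of finitely many disjoint open intervals on which the set of best options of $(\theta,w)$ is constant. Take one such interval $J$, and let $o$ be the option chosen on it. If $c_o=0$, then $p_o=0$ and $J$ contributes nothing to the right-hand side. So assume that $c_o>0$. Then $g(w)=x_o-c_o/w$ is strictly increasing on $J$.

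Let $w\in J$ and $u=g(w)$, so that $x_o-u=c_o/w>0$. Every option $o'$ satisfies $x_{o'}-c_{o'}/w\le u$. If $x_{o'}>u$, this reads
\[
\frac{c_{o'}}{x_{o'}-u}\ge w,
\]
with equality for $o'=o$. Hence the image of $o$ is a cheapest option of $M_u$, and $\ell_{M_u}(\theta)=w\le v$. The type $(\theta,v)$ therefore pays at least $p_o/(x_o-u)=p_ow/c_o$. Since $\mathrm{d}u=c_o\,\mathrm{d}w/w^2$,
\[
\int_{g(J)}P_{M_u}(\theta,v)\,\mathrm{d}u\ge\int_J\frac{p_ow}{c_o}\cdot\frac{c_o}{w^2}\,\mathrm{d}w=\int_JP_L(\theta,w)\,\frac{\mathrm{d}w}{w}.
\]
The intervals $g(J)$ are disjoint and lie in $[0,g(v)]$. Summing over $J$ finishes the proof.
\end{proof}

This leads us to the \emph{smoothed revenue}
\[
\Phi_F(L)=\E_{(\theta,v)\sim F}\left[\int_0^vP_L(\theta,w)\,\frac{\mathrm{d}w}{w}\right].
\]
It is linear in the payments, so maximizing it over lotteries is a linear problem.

\begin{theorem}\label{thm:char}
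For every number of tasks and every type distribution $F$,
\[
\frac1e\,\OPT(F)\ \le\ \sup_L\Phi_F(L)\ \le\ \OPT(F).
\]
\end{theorem}

\begin{proof}
Taking expectations in Lemma~\ref{lem:round} gives $\Phi_F(L)\le\int_0^1\E[P_{M_u}]\,\mathrm{d}u\le\OPT(F)$.

For the other inequality, take a scheme $M$ and shrink both its prices and its times:
\[
L_M=\{(1,p/e,t/e)\mid(p,t)\in M\}\cup\{(0,0,0)\}.
\]
All total costs are divided by $e$, so each buyer ranks the options of $M$ as before. If $(\theta,v)$ purchases from $M$, then $(\theta,w)$ can afford the same option in $L_M$ for all $w\ge v/e$. Thus, for every type,
\begin{equation}\label{eq:shrink}
P_{L_M}(\theta,w)\ge P_M(\theta,v)/e\qquad\text{for all }w\in[v/e,v].
\end{equation}
Since $\int_{v/e}^v\mathrm{d}w/w=1$, we get $\Phi_F(L_M)\ge\E[P_M]/e$.
\end{proof}

\section{The Approximately Optimal Pricing Scheme}
We now turn Theorem~\ref{thm:char} into an algorithm. The smoothed revenue involves a continuum of values, which we replace by a grid. This needs some care, because the payment in a lottery scheme need not be monotone in the value.

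\begin{theorem}\label{thm:alg}
Given a finite distribution $F$ with any number of tasks and a rational $\epsilon\in(0,1/e)$, a pricing scheme with revenue at least $(1/e-\epsilon)\OPT(F)$ can be found deterministically in time polynomial in the input size and $1/\epsilon$.
\end{theorem}

\begin{proof}
Let $m=3\lceil2n/\epsilon^2\rceil$, and let $w_{ik}=kv_i/m$. The index $k$ ranges over $m/3,\dots,m-1$. The algorithm has three steps.

\emph{Step 1.} Solve the following linear program in $x_{ik}\in[0,1]$, $p_{ik}\ge0$ and $t_{ik}\in\R^d_{\ge0}$:
\begin{align}
\max\quad&\sum_{i,k}\frac{f_i\,p_{ik}}{k+1}\label{eq:lp1}\\
\text{s.t.}\quad&w_{ik}x_{ik}-p_{ik}-\theta_i\cdot t_{ik}\ge w_{ik}x_{i'k'}-p_{i'k'}-\theta_i\cdot t_{i'k'}&&\text{for all }i,k,i',k',\nonumber\\
&w_{ik}x_{ik}-p_{ik}-\theta_i\cdot t_{ik}\ge0&&\text{for all }i,k.\nonumber
\end{align}

\emph{Step 2.} Let $L$ consist of $(0,0,0)$ and the discounted options $(x_{ik},(1-\epsilon)p_{ik},t_{ik})$. Compute $g_i=g_L(\theta_i,v_i)$ for every $i$.

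\emph{Step 3.} For each of the $n$ sets $S=\{i\mid g_i\ge g_j\}$, $j\in[n]$, solve the following linear program in $p_i\ge0$ and $t_i\in\R_{\ge0}^d$:
\begin{align}
\max\quad&\sum_{i\in S}f_ip_i\label{eq:lp2}\\
\text{s.t.}\quad&p_i+\theta_i\cdot t_i\le v_i,\qquad p_i+\theta_i\cdot t_i\le p_{i'}+\theta_i\cdot t_{i'}\qquad\text{for all }i,i'\in S.\nonumber
\end{align}
Output the scheme $\{(p_i,t_i)\mid i\in S\}$ of the best solution.

All these programs are feasible, bounded and of polynomial size. It remains to bound the revenue.

Let $V$ be the value of~\eqref{eq:lp1}. For any scheme $M$, the choices of the types $(\theta_i,w_{ik})$ in $L_M$ form a feasible solution. Moreover,
\[
\sum_{k=\lceil m/e\rceil}^{m-1}\frac1{k+1}\ge\ln\frac{m}{m/e+2}\ge1-\frac6m\ge1-\frac\epsilon2 .
\]
By~\eqref{eq:shrink}, we have $V\ge(1-\epsilon/2)\OPT(F)/e$.

Next, let $w\in[w_{ik},w_{ik}+v_i/m]$, and suppose that $(\theta_i,w)$ chooses $(x',(1-\epsilon)p',t')$ from $L$. She weakly prefers this to the discounted option $(i,k)$. Before the discount, $(\theta_i,w_{ik})$ weakly preferred the option $(i,k)$ to $(x',p',t')$. Adding the two inequalities gives
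\[
\epsilon(p_{ik}-p')\le(w-w_{ik})(x'-x_{ik})\le v_i/m.
\]
So $P_L(\theta_i,w)\ge(1-\epsilon)p_{ik}-v_i/(\epsilon m)$ on this interval. The interval has $\mathrm{d}w/w$-measure at least $1/(k+1)$, and $\sum_k1/(k+1)\le2$. The fixed price $v_i$ shows that $f_iv_i\le\OPT(F)$. Therefore
\[
\Phi_F(L)\ge(1-\epsilon)V-\frac{2n}{\epsilon m}\OPT(F)
\ge\left(\frac{(1-\epsilon)(1-\epsilon/2)}e-\frac\epsilon3\right)\OPT(F)\ge\Big(\frac1e-\epsilon\Big)\OPT(F).
\]

By Lemma~\ref{lem:round}, there is a level $u$ such that all types in $S=\{i\mid g_i>u\}$ purchase from $M_u$, and $\sum_{i\in S}f_iP_{M_u}(Q_i)\ge\Phi_F(L)$. If $S$ is empty there is nothing to prove. Otherwise $S$ is one of the sets of Step~3, and the options that its types choose from $M_u$ are feasible for~\eqref{eq:lp2}. So the best value in Step~3 is at least $\Phi_F(L)$. Finally, the output scheme earns at least this value, because each type $i$ in its set pays at least $p_i$ and no payment is negative.
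\end{proof}

\section{The Tightness of the Ratio}
The factor $e$ came from the shrinking in~\eqref{eq:shrink}, and it may look like a weakness of the method. In this section, we show that it belongs to the problem.

A \emph{unique game} with $N$ labels is a bipartite multigraph with a permutation of $[N]$ on each edge. A labeling of the vertices satisfies an edge if the permutation maps the label of the left end to that of the right end. The \emph{value} of the game is the largest fraction of edges that a labeling satisfies. The Unique Games Conjecture (UGC)~\cite{Khot} says that for all $\zeta,\gamma\in(0,1/2)$ there is an $N$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\gamma$. This is also the statement announced in~\cite{OpenAI}.

\begin{theorem}\label{thm:hard}
Assume the UGC. For every $\epsilon>0$ there are constants $d$ and $R$ such that it is NP-hard to find a scheme with revenue at least $(1/e+\epsilon)\OPT(F)$, even for finite distributions with $d$ tasks and at most $R$ distinct values.
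\end{theorem}

The proof has three parts. We first reduce a simpler problem about concave functions to pricing. We then design a test on which a function of one coordinate scores almost $1$, while a function with a sharp threshold scores at most about $1/e$. At last we place a copy of the test at every vertex of a layered unique game. Throughout the section, $\epsilon\in(0,1/10)$ is a fixed rational.

\subsection{From Tariffs to Pricing Schemes}
A \emph{tariff} on $\R^D_{\ge0}$ is a function $H(a)=\min_{t\in\mathcal T}a\cdot t$, where $\mathcal T\subset\R^D_{\ge0}$ is finite and nonempty. A tariff is non-decreasing, concave and positively homogeneous. Let $\phi(y)=y\cdot\I\{y\le1\}$, with $\phi(\infty)=0$. Given points $a_j\in\R^D_{\ge0}$ with weights $\omega_j>0$, the \emph{score} of $H$ is $\sum_j\omega_j\phi(H(a_j))$.

\begin{lemma}\label{lem:rounds}
Consider rational points and weights with $\sum_j\omega_j\le W$, where $W\ge1$ is a constant, and let $R=\lceil W/\epsilon^2\rceil$. In polynomial time we can compute a number $Z>0$ and a distribution $F$ with $DR$ tasks and $R$ distinct values such that:
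\begin{itemize}
\item[(a)] if some tariff has $H(a_j)\in[1-\epsilon,1]$ on points of total weight at least $c$, then $\OPT(F)\ge(1-\epsilon)cZ$;
\item[(b)] if every tariff has score at most $s$, then $\OPT(F)\le\big(s/(1-\epsilon)+2\epsilon\big)Z$.
\end{itemize}
\end{lemma}

\begin{proof}
The tasks form $R$ blocks of $D$ tasks each. Let $v_r=R^r$ for $r\ge0$. For every $j$ and every $r\in[R]$ there is a type $(j,r)$ of value $v_r$. Her CPUT vector is $(1-\epsilon)v_ra_j$ on block $r$, and $v_ra_j$ on every other block. Her probability is $z\omega_j/v_r$, where $z$ is the normalizing constant. Put $Z=z\epsilon R$.

(a) For each $r$ and each $t\in\mathcal T$, offer the time vector $t$ on block $r$ at the price $\epsilon(1-\epsilon)v_r$. Suppose that $H(a_j)\in[1-\epsilon,1]$. The best option on block $r$ costs the type $(j,r)$
\[
v_r\big(\epsilon(1-\epsilon)+(1-\epsilon)H(a_j)\big)\le v_rH(a_j)\le v_r,
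\]
and any option on another block costs her more than $v_rH(a_j)$. So she pays $\epsilon(1-\epsilon)v_r$. The revenue is at least $zRc\,\epsilon(1-\epsilon)$.

(b) Take any scheme $M$. For a time vector $t$, let $\bar t\in\R^D_{\ge0}$ be the sum of its $R$ blocks. For $r\in[R]$ define
\[
H_r(a)=\min\{a\cdot\bar t\mid(p,t)\in M,\ p\le v_r\},
\]
which is a tariff or identically $\infty$. Fix $j$. Let $y_0=1$ and $y_r=\min\{1,H_r(a_j)\}$, so that $y_r$ is non-increasing in $r$.

Suppose that $(j,r)$ purchases $(p,t)$. Then $p\le v_r$, so her time cost is at least $(1-\epsilon)v_rH_r(a_j)$. In particular $(1-\epsilon)H_r(a_j)\le1$. Her total cost is at most $v_{r-1}+v_ry_{r-1}$. Indeed, if $y_{r-1}=1$ this holds because she purchases, and otherwise the option that attains $H_{r-1}(a_j)$ costs her at most this much. Subtracting the time cost from the total cost, we obtain
\[
\frac p{v_r}\le\frac1R+y_{r-1}-(1-\epsilon)H_r(a_j)\le\frac1R+(y_{r-1}-y_r)+\frac\epsilon{1-\epsilon}\,\phi\big((1-\epsilon)H_r(a_j)\big).
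\]
The last expression is nonnegative, so it is also a valid bound for a type that leaves. Multiply by $z\omega_j$ and sum over $j$ and $r$. The differences telescope, and $(1-\epsilon)H_r$ has score at most $s$. The revenue is thus at most $z\big(2W+\epsilon Rs/(1-\epsilon)\big)\le\big(2\epsilon+s/(1-\epsilon)\big)Z$.
\end{proof}

\subsection{The Test}
We fix the following constants, none of which depends on the number of labels $N$:
\[
m=\lceil\epsilon^{-2}\rceil,\qquad\delta_s=\epsilon(1-\epsilon)^s\ \ (s\in[m]),\qquad W=1/\delta_m,\qquad K=\lceil W^2/\epsilon\rceil .
\]
For $s\in[m]$ and disjoint sets $A,B\subseteq[N]$, let
\[
\alpha_s(B,A)=\delta_sK^{|B|}\one_B+\one_A\in\R_{\ge0}^N.
\]
One should think of this vector as huge on $B$, equal to one on $A$, and zero elsewhere. Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[0,1]$, and set
\[
B_\beta=\{k\mid\xi_k\le\beta\},\qquad A_{\beta,s}=B_{\beta+\delta_s}\setminus B_\beta .
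\]
The \emph{test} has a point $\alpha_s(B,A)$ for each triple $(s,B,A)$ with $A\ne\emptyset$. Its weight is the rational number
\[
\omega(s,B,A)=\frac1{m\delta_s}\int_0^{1-\epsilon}\Pr[B_\beta=B,\ A_{\beta,s}=A]\,\mathrm{d}\beta .
\]
The total weight is at most $W$. For every label $k$ we have $\Pr[k\in A_{\beta,s}]=\delta_s$, and so
\begin{equation}\label{eq:dict}
\sum_{(s,B,A):\,k\in A}\omega(s,B,A)=1-\epsilon .
\end{equation}
In particular, the tariff $\alpha\mapsto\alpha_k$ has score at least $1-\epsilon$.

To a tariff $h$ on $\R^N_{\ge0}$ we attach the monotone Boolean function
\[
G_h(B)=\I\{\delta_mK^{|B|}h(\one_B)>1\}.
\]
For a monotone Boolean function $G$, let $\mu_G(\beta)=\E[G(B_\beta)]$. We measure the width of its threshold by
\[
\wid(G)=\int_0^1\mu_G(\beta)(1-\mu_G(\beta))\,\mathrm{d}\beta .
\]

\begin{lemma}\label{lem:test}
The score of any tariff $h$ on the test is at most $\dfrac{1+\epsilon}{e(1-\epsilon)}+\epsilon+2W\,\wid(G_h)$.
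\end{lemma}

\begin{proof}
Write $G=G_h$ and $\mu=\mu_G$. With $\alpha_{\beta,s}=\alpha_s(B_\beta,A_{\beta,s})$, the score equals
\[
\frac1m\sum_{s=1}^m\frac1{\delta_s}\int_0^{1-\epsilon}\E\big[\phi(h(\alpha_{\beta,s}))\,\I\{A_{\beta,s}\ne\emptyset\}\big]\,\mathrm{d}\beta .
\]
The function $\mu$ is continuous and non-decreasing, with $\mu(0)=0$. Let $\beta_0$ be the largest $\beta\in[0,1]$ with $\mu(\beta)\le1/2$. Then
\[
\int_0^{\beta_0}\mu+\int_{\beta_0}^1(1-\mu)\le2\,\wid(G).
\]
We divide the pairs $(\beta,s)$ into three groups.

\emph{Pairs with $\beta>\beta_0$.} If $G(B)=1$, then $h(\alpha_s(B,A))\ge\delta_mK^{|B|}h(\one_B)>1$, and the point scores nothing. So these pairs contribute at most $W\int_{\beta_0}^1(1-\mu)$.

\emph{Pairs with $\beta+\delta_s<\beta_0$.} If $A\ne\emptyset$ and $G(A\cup B)=0$, then
\[
h(\alpha_s(B,A))\le K^{|B|}h(\one_{A\cup B})\le\frac1{\delta_mK}\le\frac\epsilon W .
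\]
So the expectation above is at most $\mu(\beta+\delta_s)+\epsilon/W$, and these pairs contribute at most $W\int_0^{\beta_0}\mu+\epsilon$.

\emph{Pairs with $0\le\beta_0-\beta\le\delta_s$.} Fix $\beta$ with $0\le\beta_0-\beta\le\delta_1$, and put $b=\max\{\beta_0-\beta,\delta_m\}$. The indices in question are those with $\delta_s\ge b$. Consider
\[
Y_s=\frac{h(\alpha_{\beta,s})}{\delta_s}=h\Big(K^{|B_\beta|}\one_{B_\beta}+\frac{\one_{A_{\beta,s}}}{\delta_s}\Big).
\]
Given $B_\beta$ and $A_{\beta,1}\supseteq\dots\supseteq A_{\beta,s}$, each element of $A_{\beta,s}$ stays in $A_{\beta,s+1}$ with probability $\delta_{s+1}/\delta_s$. Hence the argument of $h$ on the right is a martingale in $s$. As $h$ is concave, $(Y_s)$ is a nonnegative supermartingale.

Let $s^*$ be the first $s$ with $Y_s\le1/\delta_s$, or $\infty$ if there is none. Then $\phi(h(\alpha_{\beta,s}))/\delta_s\le Y_s\,\I\{s^*\le s\}$. For $j\le s$,
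\[
\E[Y_s\,\I\{s^*=j\}]\le\E[Y_j\,\I\{s^*=j\}]\le\Pr[s^*=j]/\delta_j .
\]
Let $\eta=-\ln(1-\epsilon)\ge\epsilon$. If $\delta_j\ge b$, at most $1+\ln(\delta_j/b)/\eta$ indices $s\ge j$ have $\delta_s\ge b$. Using $\ln y\le y/e$, we obtain
\[
\sum_{s:\,\delta_s\ge b}\frac{\E[\phi(h(\alpha_{\beta,s}))]}{\delta_s}
\le\max_{j:\,\delta_j\ge b}\frac1{\eta\delta_j}\ln\frac{\delta_j}{(1-\epsilon)b}
\le\frac1{e(1-\epsilon)\eta b}.
\]
The integral of $1/b$ over these $\beta$ is at most $1+\ln(\delta_1/\delta_m)\le1+m\eta$. So the third group contributes at most
\[
\frac{1+m\eta}{e(1-\epsilon)m\eta}\le\frac{1+\epsilon}{e(1-\epsilon)} .
\]
Adding the three bounds proves the lemma.
\end{proof}

\subsection{The Reduction}
We need games whose degree does not depend on the completeness error. This is standard~\cite{MR}, and we include the argument.

\begin{lemma}\label{lem:degree}
Assume the UGC. For every $\gamma\in(0,1/2)$ there is a $\Delta\ge2$ with the following property. For every $\zeta\in(0,1/2)$ there is an $N$ such that distinguishing value at least $1-\zeta$ from value at most $\gamma$ is NP-hard on biregular games with $N$ labels and degrees at most $\Delta$.
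\end{lemma}

\begin{proof}
There is a $\Delta_0=\Delta_0(\gamma)\ge2$ such that, for every $q$, one can construct in polynomial time a $\Delta_0$-regular bipartite multigraph on $q+q$ vertices whose normalized second singular value is at most $\gamma/3$ (take a power of a constant-degree expander; see~\cite{HLW}). Start from a game with the gap $(1-\zeta,\gamma/3)$ and no isolated vertices. Replace each right vertex of degree $q$ by $q$ copies. Use the expander to send each of its $q$ edges to $\Delta_0$ of the copies, keeping the left end and the permutation.

The value does not decrease, since the copies can inherit a label. Now fix any labeling of the new game. Each old edge at a given right vertex is satisfied by exactly one label of that vertex. Let $x_k$ be the fraction of these edges that ask for $k$, and let $y_k$ be the fraction of copies labeled $k$. By the expander mixing lemma, the satisfied fraction of the new edges at these copies is at most
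\[
\sum_k\Big(x_ky_k+\frac\gamma3\sqrt{x_ky_k}\Big)\le\max_kx_k+\frac\gamma3 .
\]
So the value grows by at most $\gamma/3$. Repeat the operation on the left side. All left degrees are then $\Delta_0$, and all right degrees are $\Delta=\Delta_0^2$.
\end{proof}

We also use the sharp threshold theorem of Talagrand~\cite{Tal}, combined with Russo's formula. For a monotone Boolean function $G$, let $I_k(\beta)=\E[G(B_\beta\cup\{k\})-G(B_\beta\setminus\{k\})]$. There is an absolute constant $C$ such that, for all $\beta,\tau\in(0,1)$,
\begin{equation}\label{eq:tal}
\max_kI_k(\beta)\le\tau\quad\Longrightarrow\quad\mu_G(\beta)(1-\mu_G(\beta))\le\frac{C\,\mu_G'(\beta)}{\ln(1/\tau)} .
\end{equation}

\paragraph{Parameters.}
Let $\sigma=\epsilon/(8W)$, and choose a rational $\tau\in(0,1)$ with $C/\ln(1/\tau)\le\sigma$. Put
\[
\vartheta=\sigma\tau/4,\qquad T=1+\lceil2/(\sigma\vartheta)\rceil,\qquad\gamma=\sigma\vartheta^4 .
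\]
Lemma~\ref{lem:degree} now gives $\Delta$. We set $\zeta=\epsilon/\Delta^T$, and the lemma gives $N$. Finally, let $\kappa=\epsilon/(NK^N)$ and $X=2/\kappa$. All these numbers depend only on $\epsilon$. We write $\|\alpha\|$ for the sum of the entries of a nonnegative vector. Every test point satisfies $\kappa\|\alpha\|\le\epsilon$.

\paragraph{Layers and regions.}
Take a game from Lemma~\ref{lem:degree}. Build a directed graph with $T$ layers, which are alternately copies of the left and the right side. Between consecutive layers put a copy of all the edges, directed towards the higher layer. An arc $y\to y'$ carries the permutation $\pi$ that maps a label of $y$ to the matching label of $y'$. A \emph{random node} is a uniform node of a uniform layer. We name the nodes $1,\dots,q$.

The \emph{region} $\Gamma(z)$ consists of $z$ and all nodes with a directed path to $z$. A region has at most $\Delta^T$ nodes, and a node lies in at most $\Delta^T$ regions. So we can greedily color the nodes with $\Delta^{2T}$ colors in such a way that distinct nodes of the same color have disjoint regions.

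Call $(z,k)$ \emph{consistent} if some labeling of $\Gamma(z)$ gives $z$ the label $k$ and satisfies all arcs inside $\Gamma(z)$. Such a labeling is unique, and it is found by propagating $k$ backwards. We denote it by $\lambda_{z,k}$.

\paragraph{Points.}
There are $D=2N\Delta^{2T}$ coordinates $(\chi,k,\pm)$, where $\chi$ is a color and $k$ is a label. For each node $y$, define a map $E_y:\R^N_{\ge0}\to\R^D_{\ge0}$ by
\begin{equation}\label{eq:embed}
(E_y\alpha)_{\chi,k,\pm}=
\begin{cases}
X^{\pm z}\big(\alpha_{\lambda_{z,k}(y)}+\kappa\|\alpha\|\big),&\text{if $y\in\Gamma(z)$ for a $z$ of color $\chi$ with $(z,k)$ consistent};\\
X^{q+1}\|\alpha\|,&\text{otherwise}.
\end{cases}
\end{equation}
The node $z$ in the first case is unique, by the choice of the coloring. The map $E_y$ is linear with nonnegative coefficients. Our instance has the points $E_y\alpha_s(B,A)$ with the weights $\Pr[y]\cdot\omega(s,B,A)$, where $\Pr[y]$ refers to a random node. Its total weight is at most $W$, and it can be written down in polynomial time.

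\begin{lemma}\label{lem:complete}
If the game has value at least $1-\zeta$, then some tariff takes values in $[1-\epsilon,1]$ on points of total weight at least $(1-\epsilon)^2$.
\end{lemma}

\begin{proof}
Copy an optimal labeling $\lambda$ to all layers. Call $z$ \emph{good} if $\lambda$ satisfies all arcs inside $\Gamma(z)$. By biregularity, each step of a backward random walk from a uniform node of a layer uses a uniform arc between two layers. The walk follows any given backward path of length $l$ from its start with probability at least $\Delta^{-l}$. Hence at most a $\Delta^l\zeta$ fraction of the nodes in a layer have a backward path of length $l$ whose last arc is violated. Summing over $l<T$, a random node is good with probability at least $1-\Delta^T\zeta=1-\epsilon$.

For a good node $z$ of color $\chi$, the pair $(z,\lambda(z))$ is consistent, and its labeling is the restriction of $\lambda$. Let $t_z$ have the entry $X^{-z}/2$ at $(\chi,\lambda(z),+)$, the entry $X^z/2$ at $(\chi,\lambda(z),-)$, and zeros elsewhere. Define $H(a)=\min_{z\text{ good}}a\cdot t_z$.

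Let $y$ be good, and let $\alpha=\alpha_s(B,A)$ with $\lambda(y)\in A$, so that $\alpha_{\lambda(y)}=1$. For a good $z$, there are three possibilities for the two coordinates that $t_z$ reads.
\begin{itemize}
\item If $y\in\Gamma(z)$, then $E_y\alpha\cdot t_z=1+\kappa\|\alpha\|\in[1,1+\epsilon]$. This happens for $z=y$.
\item If the first case of~\eqref{eq:embed} applies with a node $z'\ne z$, then $E_y\alpha\cdot t_z\ge\frac12X^{|z-z'|}\kappa\|\alpha\|\ge\|\alpha\|\ge1$.
\item If the second case applies, then $E_y\alpha\cdot t_z\ge\frac12X^{q+1}\|\alpha\|\ge1$.
\end{itemize}
Thus $H(E_y\alpha)\in[1,1+\epsilon]$. By~\eqref{eq:dict} these points have weight at least $(1-\epsilon)^2$, and the tariff $H/(1+\epsilon)$ is as required.
\end{proof}

\begin{lemma}\label{lem:sound}
If the game has value at most $\gamma$, then every tariff has score at most $\dfrac{1+\epsilon}{e(1-\epsilon)}+2\epsilon$.
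\end{lemma}

\begin{proof}
Let $H$ be a tariff. Each $h_y=H\circ E_y$ is a tariff on $\R^N_{\ge0}$, and the score of $H$ is the expected score of $h_y$ on the test for a random node $y$. Write $G_y=G_{h_y}$ and $\mu_y=\mu_{G_y}$. By Lemma~\ref{lem:test}, it suffices to prove that $\E_y[\wid(G_y)]\le4\sigma$.

We first compare the two ends of an arc $y\to y'$ with permutation $\pi$. Define $\pi\alpha$ by $(\pi\alpha)_{\pi(k)}=\alpha_k$. We claim that $E_y\alpha\le E_{y'}(\pi\alpha)$ in every coordinate. If the first case of~\eqref{eq:embed} applies to $y'$ with a node $z$, then also $y\in\Gamma(z)$ and $\lambda_{z,k}(y')=\pi(\lambda_{z,k}(y))$, so the two entries are equal. Otherwise the entry for $y'$ is $X^{q+1}\|\alpha\|$, and no entry of $E_y\alpha$ is larger. As $H$ is non-decreasing, it follows that
\begin{equation}\label{eq:mono}
G_y(B)\le G_{y'}(\pi(B))\qquad\text{for all }B\subseteq[N].
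\end{equation}

Next, let
\[
c_k(y,\beta)=\E\big[G_y(B_\beta)\,(\I\{k\in B_\beta\}-\beta)\big].
\]
This equals $\beta(1-\beta)I_k(\beta)$ for the function $G_y$. Call $(y,\beta)$ \emph{marked} if $c_k(y,\beta)\ge2\vartheta$ for some $k$. If $\beta\in[\sigma,1-\sigma]$ and $(y,\beta)$ is not marked, then all $I_k(\beta)$ are at most $2\vartheta/(\sigma/2)=\tau$. By~\eqref{eq:tal} and $\int_0^1\mu_y'\le1$, such $\beta$ contribute at most $\sigma$ to $\wid(G_y)$. Those outside $[\sigma,1-\sigma]$ contribute at most $\sigma$ as well. So, for $\beta$ uniform in $[0,1]$,
\begin{equation}\label{eq:marked}
\E_y[\wid(G_y)]\le2\sigma+\Pr_{y,\beta}[(y,\beta)\text{ is marked}].
\end{equation}

To bound the last term, draw a uniform $l\in[T-1]$, a uniform arc $y\to y'$ from layer $l$ to layer $l+1$, and a uniform $\beta$. Both ends of the arc are uniform in their layers. By~\eqref{eq:mono}, the difference $\mu_{y'}(\beta)-\mu_y(\beta)$ is nonnegative. Its expectation telescopes over the layers and is at most $1/(T-1)$. Call the arc \emph{tight} at $\beta$ if the difference is at most $\vartheta$. By Markov's inequality, the arc fails to be tight with probability at most $1/((T-1)\vartheta)\le\sigma/2$. On a tight arc, \eqref{eq:mono} gives
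\[
|c_{\pi(k)}(y',\beta)-c_k(y,\beta)|\le\E\big[G_{y'}(\pi(B_\beta))-G_y(B_\beta)\big]\le\vartheta .
\]

Fix $l$ and $\beta$. Give each node $y$ of the layers $l$ and $l+1$ the list $\{k\mid c_k(y,\beta)\ge\vartheta\}$. By Bessel's inequality $\sum_kc_k(y,\beta)^2\le1$, so a list has at most $\vartheta^{-2}$ labels. Label each node independently and uniformly from its list, or arbitrarily if the list is empty. If $(y,\beta)$ is marked and $y\to y'$ is tight, the two lists contain a matching pair, so the arc is satisfied with probability at least $\vartheta^4$. The two layers form a copy of the game. Hence such arcs make up at most a $\gamma/\vartheta^4=\sigma$ fraction of the arcs between them.

A random node lies in the last layer with probability $1/T\le\sigma/2$. Altogether, the probability in~\eqref{eq:marked} is at most $\sigma/2+\sigma/2+\sigma=2\sigma$, as we needed.
\end{proof}

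\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:rounds} to the points above. The resulting distribution has $d=DR$ tasks and $R$ distinct values, and both numbers depend only on $\epsilon$. If the game has value at least $1-\zeta$, then $\OPT(F)\ge(1-\epsilon)^3Z$ by Lemma~\ref{lem:complete}. If it has value at most $\gamma$, then Lemma~\ref{lem:sound} gives
\[
\OPT(F)\le\left(\frac{1+\epsilon}{e(1-\epsilon)^2}+\frac{2\epsilon}{1-\epsilon}+2\epsilon\right)Z .
\]
The ratio of the two bounds tends to $1/e$ as $\epsilon\to0$. The revenue of a given scheme can be computed in polynomial time. So, for a small enough $\epsilon$, any fixed approximation ratio above $1/e$ distinguishes the two cases.
\end{proof}

\section{Revenue and Lotteries}
One may wonder why we did not round the optimal lottery scheme for $F$ itself. The next theorem shows that its revenue is useless as a benchmark, already in the one-task model of~\cite{LSW}.

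\begin{theorem}\label{thm:gap}
For every integer $k\ge1$ there is a distribution $F$ with one task and $k^3$ types such that $\LOT(F)\ge\frac k{12}\OPT(F)$.
\end{theorem}

\begin{proof}
Let $n=k^3$. List the pairs $(r_j,a_j)\in[k^2]\times\{1+1/k,1+2/k,\dots,2\}$, $j\in[n]$, in lexicographic order. Let $v_j=(2n)^j$ for $j\ge0$. For $j\in[n]$, the type $Q_j$ has value $v_j$, CPUT $\theta_j=a_jv_j$ and probability $z/v_j$, where $z$ normalizes. Offer the lotteries
\[
x_j=\frac{4-a_j^2+r_j/k^2}4\in[0,1],\qquad p_j=\frac{v_j}{4k^2},\qquad t_j=\frac{2-a_j}2 .
\]
Before paying, the type $Q_j$ obtains from lottery $i$ the amount
\[
v_j(x_i-a_jt_i)=\frac{v_j}4\Big((2-a_j)^2-(a_i-a_j)^2+\frac{r_i}{k^2}\Big).
\]
This is at least $p_j$ for $i=j$. For $i<j$ it is smaller than for $i=j$ by at least $p_j$, because $r_i<r_j$ or else $r_i=r_j$ and $|a_i-a_j|\ge1/k$. So $Q_j$ takes lottery $j$ or a more expensive one, and $\LOT(F)\ge zn/(4k^2)=zk/4$.

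Now take a deterministic scheme. For $j\in[n]$, let $y_j$ be the minimum of $1$ and the times of all options priced at most $v_j$, and let $y_0=1$. If $Q_j$ purchases, she spends time at least $y_j$. Her total cost is at most $v_{j-1}+\theta_jy_{j-1}$; when $y_{j-1}=1$, this holds because $v_j\le\theta_j$. Hence her payment is at most $v_j\big(\frac1{2n}+2(y_{j-1}-y_j)\big)$. Summing over $j$ gives $\OPT(F)\le3z$.
\end{proof}

This example needs values that are placed very precisely. Lemma~\ref{lem:round} shows that noise in the value alone removes the unbounded gap, however many tasks there are.

\begin{theorem}\label{thm:noise}
Let $F_0$ be any type distribution with any number of tasks, and let $\sigma\in(0,1)$. Let $F$ be the distribution of $(\theta,\xi v)$, where $(\theta,v)\sim F_0$ and $\xi$ is independent and uniform on $[1-\sigma,1]$. Then
\[
\LOT(F)\le\frac{\OPT(F)}{\sigma(1-\sigma)} .
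\]
\end{theorem}

\begin{proof}
Given $v$, the density of $w=\xi v$ is at most $1/(\sigma v)\le1/(\sigma w)$ on $(0,v]$. So every lottery scheme $L$ earns at most $\Phi_{F_0}(L)/\sigma$ on $F$. By Theorem~\ref{thm:char}, this is at most $\OPT(F_0)/\sigma$. On the other hand, take any scheme for $F_0$ and multiply its prices and times by $1-\sigma$. Every buyer who purchased before still takes the same option after the noise. Thus $\OPT(F)\ge(1-\sigma)\OPT(F_0)$.
\end{proof}

\section{Conclusion}
We have studied deterministic pricing for time-sensitive buyers who face many tasks with linear costs. For explicitly given distributions, a $1/e-\epsilon$ fraction of the optimal revenue can be obtained in polynomial time, and under the UGC no larger constant can, unless $\mathrm{P}=\mathrm{NP}$. Several questions remain. The number of tasks in our hard instances is a very large constant, and we do not know the best ratio for two or three tasks. Our rounding stretches the time vectors, so it does not apply when the time on a task is capped. It would also be interesting to extend the rounding to buyers who compete for a limited supply.

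\end{document}
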